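# Fairness Constraints Replace Exploration in Combinatorial Sleeping Bandits with Gaussian-Noisy Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for contextual bandits with fairness constraints combine an exploration rule with virtual queues that guarantee each arm a minimum selection fraction. We show that the queues alone suffice for learning when a bounded i.i.d. latent context is observed through Gaussian noise of known level. The latent distribution and the bounded reward functions are otherwise arbitrary. Our algorithm plays greedily on least-squares estimates plus queue lengths, and is compared with the best fair policy that sees the same noisy contexts. Fix the number of arms, the noise level and positive feasible selection fractions. Then the time-average regret over $T$ rounds is at most $T^{-1/4+o(1)}$ in dimension $d\le\log T$. The same bound holds in every dimension given a correct model class of log-size $T^{o(1)}$. In both cases it improves to $T^{-1/2+o(1)}$ if reward gaps have bounded densities. With no model class and any $d\le T$, the bound is $(d/T)^{1/8}T^{o(1)}$. The exponent $1/4$ is tight for this algorithm, for every queue weight, already on classes of two functions. We also find the exact exponent when the selection fractions and the noise shrink polylogarithmically in $T$, and we show that Laplace noise gives no polynomial rate. The main tool is a dimension-free inequality that extends the accuracy of an estimate from an arbitrary set of contexts to almost all contexts.**

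***Index Terms*—Contextual Bandits, Sleeping Bandits, Fairness, Greedy Algorithms, Lyapunov Optimization, Propagation of Smallness**

## I. Introduction

In a contextual bandit problem, a learner observes side information, selects arms, and sees the rewards of the selected arms only. Advertising, recommendation and wireless scheduling add three features. Several arms are played at once, some arms are asleep, and each arm is owed a minimum fraction of the rounds, which we call its *quota*.

The CLFC algorithm of [1] handles all three. It ranks arms by a virtual fairness queue plus $V$ times a LinUCB estimate. For $N$ arms with linear rewards, its stated time-average regret is $N/(2V)+\widetilde O(T^{-1/2})$. Nonlinear rewards are not analyzed there.

CLFC thus has two devices that make it play apparently inferior arms: the confidence bonus and the queue. Is the bonus needed once the queue is present? Without contexts it is not, since a positive quota supplies linearly many samples. With contexts, a quota fixes how often an arm is played but not *where*. A greedy learner can spend the whole quota on one region and never learn that the arm is best on another.

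We prove that Gaussian measurement noise removes this obstruction, with no structural assumption on the rewards. Our algorithm, Greedy Learning with Fairness Constraints (GLFC), has no bonus, no randomization and no warm start. Table I gives its regret for i.i.d. rounds and bounded latent contexts.

**TABLE I: Time-average regret for fixed $N$, noise level and positive feasible quotas**

| Setting | Bound |
|---|---|
| Arbitrary rewards, $d\le\log T$ | $T^{-1/4+o(1)}$ |
| Any $d$, correct class of log-size $T^{o(1)}$ | $T^{-1/4+o(1)}$, tight |
| Either case, reward gaps with bounded densities | $T^{-1/2+o(1)}$ |
| Arbitrary rewards, any $d\le T$ | $(d/T)^{1/8}T^{o(1)}$ |

More generally, let the smallest quota be of order $(\log T)^{-p}$ and the signal-to-noise ratio of order $(\log T)^b$, with $p\ge0$ and $0\le b<1/2$. Then the tight exponent $1/4$ becomes

$$\rho=\frac{1-2b}{4(1+p-b)}. \tag{1}$$

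The explanation is analytic. A quota makes least squares accurate on some set of contexts, over which we have no control. We show that almost every other context is the endpoint of a short segment that meets this set substantially, whatever the dimension. Gaussian noise makes the expected reward analytic, so accuracy extends along the segment. Randomization by the noise is not enough, as our counterexample for Laplace noise shows.

Section II reviews earlier work, and Section III states the model. Section IV presents GLFC, and Section V its guarantees. Section VI describes applications, and Section VII concludes. The remaining proofs are in the Appendix.

## II. Related Work

Combinatorial sleeping bandits with quotas were introduced in [2], using Lyapunov optimization [3]. Linear contexts were added in [1]. Other work treats general constraints [4], regression oracles [5] and adversarial contexts [6]. These algorithms explore deliberately.

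Greedy learning is known to succeed for linear or generalized linear rewards with diverse or smoothed contexts [7]–[9], and for linear rewards with noisy Gaussian contexts [10]. The study [11] characterizes its success for finite reward classes on finite context sets. It finds failure on almost all Lipschitz instances, and observes that success appears to need parametric structure. The idea that a fairness rule can repair a greedy learner appears in [12], for a linear hiring model. Our results allow arbitrary latent reward functions and identify the exact exponent.

Measurement noise is used in [13] to identify treatment effects under a one-dimensional threshold rule. Our sampled region is adaptive, high-dimensional and of arbitrary shape. Extrapolation beyond a sampled region is studied in [14]–[16], and through polynomial anti-concentration in [17].

Our geometric lemma is closest to that of Nazarov, Sodin and Volberg [18]. For a log-concave measure, their lemma gives a segment from any set of measure $\beta$ that spends a fraction $\Omega(1/\log(1/\beta))$ of its length in a given set of constant measure. For the Gaussian measure we obtain $\Omega(1/\sqrt{\log(1/\beta)})$, and we also bound the length. Both improvements are used to reach (1). Our proof relies on Föllmer's drift [19]. We also use Blackwell's projection argument [20], the small-ball method [21], moment matching [22] and Maurey's sampling argument [23].

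## III. Problem Formulation

### A. Model and Fairness Constraints

There are $N$ arms with known weights $\omega_a\in[0,1]$. In round $t=0,\dots,T-1$, the learner observes a context $x_t\in\mathbb R^d$ and a set $M_t$ of available arms. It plays $U_t\subseteq M_t$ with $|U_t|\le m\le N$. It then observes $r_{t,a}\in[0,1]$ for each $a\in U_t$ and earns $\sum_{a\in U_t}\omega_ar_{t,a}$. Write $y_{t,a}=\mathbb 1\{a\in U_t\}$.

A stationary policy is a fixed randomized map from $(x_t,M_t)$ to an allowed set. It is *fair* if $\mathbb E[y_{t,a}]\ge f_a$ for every $a$. We assume that the known quota vector $\boldsymbol f$ is *feasible*, meaning that a fair stationary policy exists. Boundary points of the feasibility region are allowed. Let $f_*=\min_af_a$.

### B. Contextual Information

Rounds are i.i.d., and the observed context is

$$x_t=z_t+\xi_t,\qquad z_t\sim\mu,\qquad \xi_t\sim\gamma:=\mathcal N(0,I_d),$$

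where $\xi_t$ is independent of the unobserved $z_t$. The unknown law $\mu$ is supported in the Euclidean ball of known radius $L$. Latent contexts in the unit ball with noise level $\sigma$ correspond to $L=1/\sigma$.

The set $M_t$ may depend on $x_t$ in any way, but is conditionally independent of $z_t$ given $x_t$. The rewards satisfy $\mathbb E[r_{t,a}\mid z_t,x_t,M_t]=h_a(z_t)$, where $h_a$ is an *arbitrary* unknown measurable function with values in $[0,1]$.

Let $P$ be the law of $x_t$, and put $\ell_z(x)=\exp(\langle x,z\rangle-\|z\|^2/2)$. By Bayes' rule,

$$q_a(x):=\mathbb E[r_{t,a}\mid x_t=x,M_t]=\frac{\int h_a(z)\ell_z(x)\,d\mu(z)}{\int\ell_z(x)\,d\mu(z)}. \tag{2}$$

Let $\mathcal S$ be the set of all functions of the form (2), over all such $\mu$ and $h_a$.

### C. Regret

Let $R^*$ be the supremum of the expected total reward over fair stationary policies. The time-average regret of an algorithm $A$ is

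$$R_A(T)=\frac1TR^*-\frac1T\,\mathbb E\sum_{t=0}^{T-1}\sum_{a\in U_t}\omega_ar_{t,a}.$$

Our asymptotic statements concern the regime

$$f_*=\Theta\big((\log T)^{-p}\big),\qquad L=\Theta\big((\log T)^b\big),\qquad p\ge0,\quad 0\le b<\tfrac12. \tag{3}$$

Fixed quotas and fixed noise correspond to $p=b=0$, for which $\rho=1/4$. In general $0<\rho\le1/4$. Every $o(1)$ depends only on $p$, $b$ and the constants in (3).

## IV. GLFC: Online Learning Algorithm

GLFC takes a weight $V>0$ and a finite class $\mathcal F_a\subseteq\mathcal S$ for each arm. Ties are broken arbitrarily.

**Algorithm 1** Greedy Learning with Fairness Constraints (GLFC)

Set $Q_{0,a}=0$ for all $a$. In each round $t$:

1. For each arm, choose $\hat q_{t,a}\in\arg\min_{q\in\mathcal F_a}\sum_{s<t}y_{s,a}(q(x_s)-r_{s,a})^2$.
2. Observe $x_t$ and $M_t$.
3. Play the $\min(m,|M_t|)$ available arms with the largest $Q_{t,a}+V\omega_a\hat q_{t,a}(x_t)$.
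4. Set $Q_{t+1,a}=\max\{Q_{t,a}+f_a-y_{t,a},0\}$.

**Model classes.** The class $\mathcal F_a$ need not contain $q_a$. We measure the classes by

$$\delta_a^2=\min_{q\in\mathcal F_a}\int(q-q_a)^2dP,\qquad H_a=\log(T|\mathcal F_a|),\qquad \eta=\max_a\Big(\delta_a^2+\frac{H_a}T\Big). \tag{4}$$

Up to a constant, $\eta$ is the usual squared-error bound for supervised regression on $T$ fully labeled samples.

**A universal class.** When no model is available, fix a $T^{-3}$-net of the ball of radius $L$ with at most $(1+2LT^3)^d$ points. Let $\mathcal F(n)\subseteq\mathcal S$ consist of the functions

$$\frac{\sum_{i=1}^n\pi_ih_i\ell_{z_i}}{\sum_{i=1}^n\pi_i\ell_{z_i}}.$$

Here each $z_i$ lies in the net, $\pi_i,h_i\in T^{-3}\mathbb Z\cap[0,1]$, and the $\pi_i$ are not all zero. Then $\log|\mathcal F(n)|=O(nd\log T)$.

**Remark.** As in [5] and [11], regression is treated as an oracle. We make no claim about the running time of step 1.

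## V. Theoretical Results

### A. Fairness Constraint Satisfaction

**Theorem 1.** *For every feasible $\boldsymbol f$, every $V>0$ and any model classes, there are random variables $Z_t\ge0$ with $\mathbb E[Z_t^2]\le2mt$ such that, for all arms $a$,*

$$f_at-\sum_{s<t}y_{s,a}\le Q_{t,a}\le(N-1)V+Z_t.$$

*Proof.* The first inequality follows from the queue update. For the second, put $c(j)=\sum_{i=1}^j(N-i)V$ and

$$\mathcal K=\Big\{u\in\mathbb R^N:\ \sum_{a\in J}u_a\le c(|J|)\text{ for every set }J\text{ of arms}\Big\}.$$

Let $u$ be the Euclidean projection of $\boldsymbol Q_t$ onto $\mathcal K$. Set $w=\boldsymbol Q_t-u$ and $Z_t=\|w\|$. Since $u_a\le c(1)=(N-1)V$, it remains to bound $Z_t$.

The vector $w$ is a nonnegative combination of indicators of sets $J$ whose constraints are tight at $u$. Let such a $J$ have size $j$. The constraints for $J\setminus\{a\}$ and $J\cup\{a'\}$ give

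$$u_a\ge(N-j)V\quad(a\in J),\qquad u_{a'}\le(N-j-1)V\quad(a'\notin J).$$

This has two consequences. First, $u\ge0$, because an arm in no tight set has $u_a=Q_{t,a}$. Second, if $w_a>w_{a'}$, some tight set contains $a$ but not $a'$. Then $Q_{t,a}-Q_{t,a'}>V$, and GLFC ranks $a$ above $a'$.

Hence $U_t$ maximizes $\sum_{a\in U}w_a$ over allowed sets. Comparing with a fair stationary policy gives $\mathbb E\langle w,\boldsymbol f-\boldsymbol y_t\rangle\le0$. Since $u\ge0$ and $\|\boldsymbol f-\boldsymbol y_t\|^2\le2m$,

$$Z_{t+1}^2\le\|\boldsymbol Q_{t+1}-u\|^2\le\|w+\boldsymbol f-\boldsymbol y_t\|^2\le Z_t^2+2\langle w,\boldsymbol f-\boldsymbol y_t\rangle+2m.$$

Take expectations and use $Z_0=0$. □

**Remark.** With $V=\sqrt T$, the expected shortfall of each selection fraction at time $T$ is $O(N/\sqrt T)$.

### B. Regret Upper Bound on Reward

For $\alpha\in[0,1]$, we say that an instance has *margin* $(K,\alpha)$ if

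$$P\big(|\omega_aq_a-\omega_{a'}q_{a'}-c|\le u\big)\le Ku^\alpha\qquad\text{for all }a\ne a',\ c\in\mathbb R,\ u>0.$$

Every instance has margin $(1,0)$. The case $\alpha=1$ says that the reward gaps have bounded densities.

**Theorem 2.** *Assume the model of Section III and regime (3). On every instance with margin $(K,\alpha)$, in every dimension, GLFC with $V=\sqrt T$ satisfies*

$$R_A(T)\le N^2T^{o(1)}\big(K\eta^{(1+\alpha)\rho}+T^{-1/2}\big).$$

*In particular, $R_A(T)\le N^2T^{o(1)}\eta^\rho$ with no margin assumption.*

**Corollary 1.** *In the setting of Theorem 2, there is an $n$, depending only on $T$, $d$ and $b$, such that the choice $\mathcal F_a=\mathcal F(n)$ gives the following for all $\mu$ and $h_1,\dots,h_N$.*

*(i) If $d\le\log T$, then $R_A(T)\le N^2T^{-\rho+o(1)}$. With margin $(K,1)$, $R_A(T)\le(1+K)N^2T^{-2\rho+o(1)}$.*

*(ii) If $d\le T$, then $R_A(T)\le N^2(d/T)^{\rho/2}T^{o(1)}$.*

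The theorem rests on two lemmas, which are proved in the Appendix together with the corollary. The first says that a quota buys accuracy on some set of contexts.

**Lemma 1.** *Let $4NV/f_*\le t\le T$ and $\varepsilon_t^2=28\eta T/(f_*t)$. With probability at least $1-32m/(f_*^2t)-4N/T$, every arm satisfies*

$$P\big(|\hat q_{t,a}-q_a|\le\varepsilon_t\big)\ge f_*/16.$$

The second extends this accuracy to almost all contexts.

**Lemma 2 (dimension-free propagation of smallness).** *Let $\kappa,\beta\in(0,1)$, and put*

$$\Gamma=\sqrt{4\log(1/\beta)+8\log(32/\kappa)},\qquad s=\frac{\kappa}{16\,\Gamma\sqrt{\log(e/\kappa)}}. \tag{5}$$

*If $q,q'\in\mathcal S$ and $P(|q-q'|\le\varepsilon)\ge\kappa$, then for every integer $k\ge1$,*

$$P\left(|q-q'|>e^{4L\Gamma}\Big[\varepsilon\Big(\frac{2e}s\Big)^k+\Big(\frac{2eL\Gamma}k\Big)^k\Big]\right)\le e^{2L^2}\sqrt\beta. \tag{6}$$

*In regime (3) with $\kappa=f_*/16$, it follows that, uniformly over $\varepsilon\ge T^{-1/2}$,*

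$$P\big(|q-q'|>T^{o(1)}\varepsilon^{2\rho}\big)\le T^{-1/2+o(1)}. \tag{7}$$

*Proof of Theorem 2.* Define the true index $I_a=Q_{t,a}/V+\omega_aq_a(x_t)$. Let $U_t^\circ$ consist of the $\min(m,|M_t|)$ available arms with the largest $I_a$, and put

$$\mathcal L_t=\sum_{a\in U_t^\circ}I_a-\sum_{a\in U_t}I_a.$$

Let $\boldsymbol y_t^*$ be the decision of any fair stationary policy. Then

$$\sum_a\omega_aq_a(x_t)(y^*_{t,a}-y_{t,a})\le\mathcal L_t+\frac1V\langle\boldsymbol Q_t,\boldsymbol y_t-\boldsymbol y_t^*\rangle.$$

Since $\boldsymbol y_t^*$ is independent of $\boldsymbol Q_t$, the quadratic Lyapunov drift gives

$$\mathbb E\langle\boldsymbol Q_t,\boldsymbol y_t-\boldsymbol y_t^*\rangle\le\mathbb E\langle\boldsymbol Q_t,\boldsymbol y_t-\boldsymbol f\rangle\le m+\tfrac12\mathbb E\big[\|\boldsymbol Q_t\|^2-\|\boldsymbol Q_{t+1}\|^2\big].$$

Summing over $t$ yields

$$R_A(T)\le\frac mV+\frac1T\sum_{t<T}\mathbb E[\mathcal L_t]. \tag{8}$$

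Pair the arms of $U_t^\circ\setminus U_t$ with those of $U_t\setminus U_t^\circ$. If every estimate at $x_t$ has error at most $\psi$, then each pair $(a,a')$ satisfies $0\le I_a-I_{a'}\le2\psi$. In that case

$$\mathcal L_t\le2\psi\sum_{a<a'}\mathbb 1\{|I_a-I_{a'}|\le2\psi\}.$$

Given the past, the right side has expectation at most $2N^2K\psi^{1+\alpha}$. Errors never exceed one, so we also have $\mathcal L_t\le2m$ always.

Let $t\ge4N\sqrt T/f_*$. Lemma 1 then fails with probability at most $NT^{-1/2+o(1)}$, and $\varepsilon_t\ge T^{-1/2}$. The context $x_t$ is independent of the estimates, so (7) applies to each arm with $\psi=T^{o(1)}(\eta T/t)^\rho$. Therefore

$$\mathbb E[\mathcal L_t]\le N^2T^{o(1)}\big(K(\eta T/t)^{(1+\alpha)\rho}+T^{-1/2}\big).$$

Since $(1+\alpha)\rho\le1/2$, the average of $(T/t)^{(1+\alpha)\rho}$ over $1\le t\le T$ is at most $2$. The earlier rounds contribute at most $2m(1+4N\sqrt T/f_*)/T$ to (8). This proves the bound. The last claim follows from $\eta\ge1/T$. □

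**Remark.** For fixed quotas and noise, the regret is at most about the fourth root of the supervised squared error $\eta$. With bounded gap densities, Corollary 1(i) recovers the exponent $1/2$ of [1] without linearity or a confidence bonus.

### C. Matching Lower Bound

**Theorem 3.** *Take $N=2$, $m=d=1$, unit weights, Bernoulli rewards and $f_1=f_2=f_*\le1/8$.*

*(i) In regime (3), for all large $T$ and every $V>0$, there are an instance and classes with $q_a\in\mathcal F_a$ and $|\mathcal F_a|\le2$ on which GLFC has $R_A(T)\ge T^{-\rho-o(1)}$.*

*(ii) Fix $L>0$ and $f_*>0$. Replace the Gaussian noise by standard Laplace noise, both in the model and in the definition of $\mathcal S$. Then the same statement holds with $R_A(T)=\Omega(1/\log T)$.*

The proof is in the Appendix. For (i), the two candidate rewards are $\frac12\pm\frac14\tanh^k(Lx/k)$. They are statistically indistinguishable near the origin, where the quota is filled. Near $x=\sqrt k$ they differ by $T^{-\rho+o(1)}$.

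**Remark.** Theorems 2 and 3 identify $\rho$ as the exact worst-case exponent of GLFC over correct classes of log-size $T^{o(1)}$, for fixed $N$. They do not show tightness for the particular class $\mathcal F(n)$. The lower bound does not apply to algorithms that explore.

Quotas cannot be dropped either. Take $\boldsymbol f=0$, two always available arms with unit weights, $m=1$, $h_1\equiv3/4$, $h_2\equiv1/2$, $\mathcal F_1=\{1/4,3/4\}$ and $\mathcal F_2=\{1/2\}$. If the first Bernoulli reward of arm 1 is zero, that arm is never played again.

## VI. Applications

*1) Channel Allocation:* A pilot measurement is commonly modeled as the true channel state plus Gaussian noise. Throughput can be a discontinuous function of that state, because decoding has thresholds. Suppose that states are bounded and i.i.d., availability is independent of them, and each channel has a positive utilization target. If the targets are feasible, Corollary 1 applies with no throughput model.

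*2) Product Recommendation:* Suppose a platform receives bounded user features perturbed by Gaussian noise. It fits a click model in $\mathcal S$ to its logs, and adds one queue-based offset per product to meet display contracts. This system is GLFC. Under the assumptions of Section III, Theorem 2 shows that the contracts generate enough data for learning.

## VII. Conclusions

For bounded i.i.d. latent contexts observed through Gaussian noise, positive feasible quotas let a greedy algorithm learn arbitrary bounded rewards. The exponent (1) describes exactly how this ability weakens as the quotas and the noise shrink. The results are asymptotic. The $o(1)$ terms in our proofs are of order $\log\log\log T/\log\log T$, so the bounds do not give numerical guidance at practical horizons. Two questions remain open: whether Corollary 1(ii) is tight, and whether its regression step can be made efficient.

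## References

[1] "Combinatorial sleeping bandits with contextual information and fairness constraints," manuscript.

[2] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *IEEE INFOCOM*, 2019.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," in *NeurIPS*, 2021.

[5] A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster, "Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression," arXiv:2211.07484.

[6] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019.

[7] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *NeurIPS*, 2018.

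[8] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, vol. 67, 2021.

[9] S.-J. Kim and M.-h. Oh, "Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit," in *NeurIPS*, 2024.

[10] H. Park and M. K. S. Faradonbeh, "Worst-case performance of greedy policies in bandits with imperfect context observations," in *IEEE CDC*, 2022.

[11] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure," arXiv:2503.04010.

[12] J. Komiyama and S. Noda, "On statistical discrimination as a failure of social learning: A multi-armed bandit approach," arXiv:2010.01079.

[13] D. Eckles, N. Ignatiadis, S. Wager, and H. Wu, "Noise-induced randomization in regression discontinuity designs," arXiv:2004.09458.

[14] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Foundations of Computational Mathematics*, vol. 19, 2019.

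[15] B. Adcock, S. Brugiapaglia, and X. Wang, "Into the danger zone: Stable extrapolation in high-dimensional function and operator learning," arXiv:2609.36709.

[16] "Extrapolation beyond overlap: Minimax risk and model sensitivity," arXiv:2612.45279.

[17] A. Kalavasis, I. Zadik, and M. Zampetakis, "Transfer learning beyond bounded density ratios," arXiv:2403.11963.

[18] F. Nazarov, M. Sodin, and A. Volberg, "The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions," *St. Petersburg Mathematical Journal*, vol. 14, 2003.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'IHP, Probabilités et Statistiques*, vol. 49, 2013. arXiv:1006.3028.

[20] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, 1956.

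[21] S. Mendelson, "Learning without concentration," *Journal of the ACM*, vol. 62, 2015.

[22] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, vol. 29, 2001.

[23] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[24] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## VIII. Appendix

Throughout, $\lambda=\log T$.

### A. Proof of Lemma 1

The claim is trivial if $\varepsilon_t\ge1$. Otherwise $H_a\le\eta T\le f_*t/28$.

By Theorem 1 and Markov's inequality, $Z_t\le f_*t/4$ except with probability $32m/(f_*^2t)$. On this event, every arm has been played at least $f_*t/2$ times before round $t$.

Fix an arm $a$. For $q\in\mathcal F_a$, write

$$g_q=q-q_a,\qquad G(q)=\sum_{s<t}y_{s,a}\,g_q(x_s)^2,\qquad \zeta_s=r_{s,a}-q_a(x_s).$$

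The squared loss of $q$ minus that of $q_a$ equals $G(q)-2\sum_{s<t}y_{s,a}g_q(x_s)\zeta_s$. Given the past, $x_s$ and $M_s$, the variable $\zeta_s$ is centered and lies in an interval of length one. By Hoeffding's lemma,

$$\mathbb E\exp\Big(\pm2\sum_{s<t}y_{s,a}g_q(x_s)\zeta_s-\tfrac12G(q)\Big)\le1.$$

Hence, except with probability $2/T$, all $q\in\mathcal F_a$ satisfy

$$\Big|2\sum_{s<t}y_{s,a}g_q(x_s)\zeta_s\Big|\le\tfrac12G(q)+H_a.$$

Let $q^\circ$ attain $\delta_a^2$. Comparing the losses of $\hat q_{t,a}$ and $q^\circ$ gives $G(\hat q_{t,a})\le3G(q^\circ)+4H_a$.

A sum $X$ of independent $[0,1]$-valued variables has $\mathbb E[e^X]\le e^{2\mathbb E[X]}$, so

$$\Pr(X>2\mathbb E[X]+H_a)\le e^{-H_a}. \tag{9}$$

Apply (9) to $\sum_{s<t}g_{q^\circ}(x_s)^2$, which is at least $G(q^\circ)$. Except with a further probability $1/T$,

$$G(\hat q_{t,a})\le6t\delta_a^2+7H_a\le7\eta T=\varepsilon_t^2f_*t/4. \tag{10}$$

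Call $q\in\mathcal F_a$ *bad* if $P(|g_q|\le\varepsilon_t)<f_*/16$. Apply (9) again, with a union bound. Except with probability $1/T$, each bad $q$ has $|g_q(x_s)|\le\varepsilon_t$ in at most $f_*t/8+H_a\le f_*t/4$ of the rounds $s<t$. Then $|g_q(x_s)|>\varepsilon_t$ in at least $f_*t/4$ rounds in which $a$ was played. Thus $G(q)>\varepsilon_t^2f_*t/4$, and by (10) the estimate $\hat q_{t,a}$ is not bad. A union bound over arms finishes the proof. □

### B. Proof of Lemma 2

**Lemma 3 (Gaussian segments).** *Let $S,B\subseteq\mathbb R^d$ be Borel sets with $\gamma(S)\ge\kappa$ and $\gamma(B)\ge\beta$. Define $\Gamma$ and $s$ by (5). Then there are $x,v\in\mathbb R^d$ such that $\|v\|\le\Gamma$, $x+v\in B$, and $\{u\in[0,1]:x+uv\in S\}$ has Lebesgue measure at least $s$.*

*Proof.* We use Föllmer's theorem [19, Theorem 2 and its proof] for Brownian motion conditioned to end in $B$. It provides a filtered probability space with a standard Brownian motion $W$ and an adapted drift $\theta$. Almost surely, $\mathcal E:=\int_0^1\|\theta_t\|^2dt$ is finite and

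$$W_1+\int_0^1\theta_t\,dt\in B,\qquad\int_0^1\langle\theta_t,dW_t\rangle+\frac{\mathcal E}2=\log\frac1{\gamma(B)}. \tag{11}$$

An exponential local martingale has expectation at most one, so

$$\mathbb E\exp\Big(-\frac12\int_0^1\langle\theta_t,dW_t\rangle-\frac{\mathcal E}8\Big)\le1.$$

Substituting (11) gives $\mathbb E[e^{\mathcal E/8}]\le\beta^{-1/2}$. Therefore $\Pr(\mathcal E\ge\Gamma^2)\le\kappa/32$.

Let $\bar\theta$ equal $\theta$ until $\int_0^t\|\theta\|^2$ reaches $\Gamma^2$, and zero afterwards. Put $v=\int_0^1\bar\theta_t\,dt$. Then $\|v\|\le\Gamma$, and $W_1+v\in B$ except with probability $\kappa/32$.

Let $\tau=\log(e/\kappa)\ge1$ and $u_0=1/(\Gamma\sqrt\tau)\le1$. For $u\in[0,u_0]$, set

$$J_u=\exp\Big(-u\int_0^1\langle\bar\theta_t,dW_t\rangle-\frac{u^2}2\int_0^1\|\bar\theta_t\|^2dt\Big).$$

The drift $\bar\theta$ has bounded energy, so Girsanov's theorem applies. Under the measure with density $J_u$, the vector $W_1+uv$ has law $\gamma$. The same energy bound gives $\|J_u\|_{\tau+1}\le\exp(\tau u^2\Gamma^2/2)\le e^{1/2}$. By Hölder's inequality,

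$$\kappa\le\mathbb E\big[J_u\mathbb 1\{W_1+uv\in S\}\big]\le e^{1/2}\Pr(W_1+uv\in S)^{\tau/(\tau+1)}.$$

Since $\kappa^{1/\tau}\ge1/e$, we obtain $\Pr(W_1+uv\in S)\ge\kappa/e^2>\kappa/8$.

Let $\Phi\in[0,1]$ be the fraction of $u\in[0,u_0]$ for which $W_1+uv\in S$. Fubini's theorem gives $\mathbb E[\Phi]\ge\kappa/8$, so $\Pr(\Phi\ge\kappa/16)\ge\kappa/16$. This exceeds $\kappa/32$. Hence some outcome has both $\Phi\ge\kappa/16$ and $W_1+v\in B$. Take $x=W_1$ at that outcome, and note that $u_0\kappa/16=s$. □

*1) Extrapolation along a segment.* Let $g=q-q'$, and let $\psi$ be the threshold in (6). Suppose that $\|v\|\le\Gamma$ and that the closed set

$$E=\{u\in[0,1]:|g(x+uv)|\le\varepsilon\}$$

has measure at least $s$. We claim that $|g(x+v)|\le\psi$.

Represent $q$ by $(\nu,h)$ and $q'$ by $(\nu',h')$ as in (2). Then

$$g=\frac{\iint(h(z)-h'(z'))\,\ell_z\ell_{z'}\,d\nu(z)\,d\nu'(z')}{\iint\ell_z\ell_{z'}\,d\nu(z)\,d\nu'(z')}.$$

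Draw $(z,z')$ from the law proportional to $\ell_z(x)\ell_{z'}(x)\,d\nu\,d\nu'$. Put $\Xi=h(z)-h'(z')$ and $\Theta=\langle v,z+z'\rangle$. Then $|\Xi|\le1$, $|\Theta|\le\Lambda:=2L\Gamma$, and

$$g(x+uv)=\frac{F(u)}{\mathbb E[e^{u\Theta}]},\qquad F(u)=\mathbb E[\Xi e^{u\Theta}].$$

On $[0,1]$, the denominator lies in $[e^{-\Lambda},e^\Lambda]$ and $|F^{(k)}|\le\Lambda^ke^\Lambda$. On $E$, we have $|F|\le\varepsilon e^\Lambda$.

For $i=1,\dots,k$, let $u_i$ be the first $u$ at which the measure of $E\cap[0,u]$ reaches $is/k$. Then $u_i\in E$ and $|u_i-u_j|\ge|i-j|s/k$. The Lagrange basis polynomials for these nodes, evaluated at $1$, have total absolute value at most

$$\sum_{i=1}^k\frac{(k/s)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(2k/s)^{k-1}}{(k-1)!}\le\Big(\frac{2e}s\Big)^k.$$

The interpolation remainder at $1$ is at most $\Lambda^ke^\Lambda/k!\le e^\Lambda(e\Lambda/k)^k$. Hence

$$|g(x+v)|\le e^{2\Lambda}\big[\varepsilon(2e/s)^k+(e\Lambda/k)^k\big]=\psi.$$

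*2) Proof of (6).* Let $S=\{|g|\le\varepsilon\}$ and $B=\{|g|>\psi\}$. Since $P(S)=\int\gamma(S-z)\,d\mu(z)\ge\kappa$, some $z_0$ in the ball has $\gamma(S-z_0)\ge\kappa$.

If $\gamma(B-z_0)\ge\beta$, Lemma 3 would give a segment contradicting step 1. So $\gamma(B-z_0)<\beta$. For every $z$ in the ball, the Cauchy–Schwarz inequality gives

$$\gamma(B-z)\le e^{\|z-z_0\|^2/2}\sqrt{\gamma(B-z_0)}\le e^{2L^2}\sqrt\beta.$$

Integrating over $\mu$ proves (6).

*3) Proof of (7).* If $\varepsilon\ge T^{-1/\log\lambda}$, a factor $T^{o(1)}$ makes the threshold at least one, and the claim is trivial. Otherwise $\varepsilon=T^{-c}$ with $1/\log\lambda<c\le1/2$. Take

$$\beta=\frac1T,\qquad k=\Big\lceil\frac{c\lambda}{(1+p-b)\log\lambda}\Big\rceil.$$

Uniformly in $c$, we have

$$k=\lambda^{1+o(1)},\qquad\Gamma=\Theta(\sqrt\lambda),\qquad\frac{2e}s=\lambda^{1/2+p+o(1)},\qquad\frac{2eL\Gamma}k=\lambda^{b-1/2+o(1)}.$$

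Both terms in the bracket of (6) therefore equal

$$\exp\Big(-c\lambda\,\frac{1/2-b}{1+p-b}+o(\lambda)\Big)=T^{o(1)}\varepsilon^{2\rho}.$$

Finally, $b<1/2$ implies that $e^{4L\Gamma}$ and $e^{2L^2}$ are $T^{o(1)}$. □

### C. Proof of Corollary 1

Fix an arm. Write $q_a=A/D$, where $A=\int h_a\ell_z\,d\mu$ and $D=\int\ell_z\,d\mu=dP/d\gamma$. For a mixture with $\tilde A=\sum_i\pi_ih_i\ell_{z_i}$ and $\tilde D=\sum_i\pi_i\ell_{z_i}$, the ratio $\tilde q=\tilde A/\tilde D\in[0,1]$ satisfies

$$|\tilde q-q_a|=\frac{|\tilde A-A+\tilde q(D-\tilde D)|}D\le\frac{|\tilde A-A|+|\tilde D-D|}D. \tag{12}$$

Suppose that $\sum_i\pi_i=1$ and $n\le T$. Round each $z_i$ to the net, and round each $\pi_i$ and $h_i$ up to the grid. The ratio then lies in $\mathcal F(n)$. Since $\|\ell_z-\ell_{z'}\|_{L^1(\gamma)}\le\|z-z'\|$, rounding changes each of $\tilde A$ and $\tilde D$ by at most $(n+2)T^{-3}\le3T^{-2}$ in $L^1(\gamma)$.

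*(i)* Let $k=\lceil3\lambda/((1-2b)\log\lambda)\rceil$ and $n=2\binom{d+k}k+1$. Since $d\le\lambda$, we have $n\le3(e+ed/k)^k=T^{o(1)}$. By Carathéodory's theorem, some $n$-point probability mixture matches both $\int\chi\,d\mu$ and $\int h_a\chi\,d\mu$ for every polynomial $\chi(z)$ of degree at most $k$.

The homogeneous terms of the Taylor series of $z\mapsto\ell_z$ are Hermite polynomials in $x$. They are orthogonal in $L^2(\gamma)$, and the term of degree $j$ has squared norm $\|z\|^{2j}/j!$. The remainder after degree $k$ thus has squared norm at most

$$e^{L^2}(eL^2/k)^k=T^{-3+o(1)}.$$

So $\tilde A-A$ and $\tilde D-D$ have $L^1(\gamma)$ norm $O(1/T)$, also after rounding. By (12),

$$\delta_a^2\le\int|\tilde q-q_a|\,D\,d\gamma=O(1/T).$$

Hence $\eta=T^{-1+o(1)}$, and Theorem 2 applies.

*(ii)* By (i), we may assume $d>\lambda$. Let $n=\lceil\sqrt{T/d}\rceil$. Draw $z_1,\dots,z_n$ independently from $\mu$, and set $\pi_i=1/n$ and $h_i=h_a(z_i)$. Let $\Psi=|\tilde A-A|+|\tilde D-D|$ before rounding.

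Jensen's inequality gives $1/D\le\int\ell_{z'}^{-1}d\mu(z')$. Direct integration gives $\int\ell_z^2\ell_{z'}^{-1}d\gamma=e^{\|z-z'\|^2}$. Therefore

$$\mathbb E\int\frac{\Psi^2}D\,d\gamma\le\frac4n\iint\frac{\ell_z^2}D\,d\gamma\,d\mu(z)\le\frac{4e^{4L^2}}n.$$

Fix a sample that meets this bound, and round it. Let $\Psi'$ be the sum of the two absolute rounding errors. By (12) and $|\tilde q-q_a|\le1$,

$$(\tilde q-q_a)^2\le\frac{2\Psi^2}{D^2}+\frac{2\Psi'}D.$$

Thus $\delta_a^2\le8e^{4L^2}/n+12T^{-2}$. This gives $\eta\le T^{o(1)}\sqrt{d/T}$, and Theorem 2 applies. □

### D. Proof of Theorem 3

*1) A general construction.* Write $f=f_*$. Suppose that we have disjoint sets $S,B$ and a function $g$ with $|g|\le1/4$ such that

$$P(S)=2f,\qquad P(B)\le\tfrac14,\qquad g^2\le\tfrac1T\ \text{on }S,\qquad0<\Delta\le g\le\Delta'\ \text{on }B,$$

and $T\Delta^2P(B)\to\infty$.

Make only arm 1 available on $S$, both arms on $B$, and only arm 2 elsewhere. Let $q_2=1/2$, $\mathcal F_2=\{1/2\}$ and $\mathcal F_1=\{q^+,q^-\}$, where $q^\pm=1/2\pm cg$. We show that for every $V$, some $c\in(0,1]$ and some $q_1\in\mathcal F_1$ give

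$$R_A(T)=\Omega\Big(\frac{f\Delta^2P(B)}{\Delta'\lambda}\Big), \tag{13}$$

with an absolute constant.

Each arm is the only available arm with probability at least $2f$. So the policy that always plays the best available arm is fair, and every round has nonnegative expected regret.

Let $\chi_s=\mathbb 1\{M_s=\{a\}\}$. Then

$$Q_{t,a}\le\max_{0\le j\le t}\sum_{s=t-j}^{t-1}(f-\chi_s),\qquad\mathbb E[e^{f-\chi_s}]\le e^f\big(1-2f(1-e^{-1})\big)\le1.$$

The maximal inequality for nonnegative supermartingales gives

$$\Pr(Q_{t,a}\ge u)\le e^{-u}. \tag{14}$$

*Case $V\Delta<2\lambda$.* Take $c=f\Delta/(2\Delta'\lambda)$ and $q_1=q^-$. Then $Vcg<f$ on $B$.

Fix $t\ge1$. By (14), $Q_{t-1,2}<7/8$ with probability at least $1/2$. Independently, $M_{t-1}=\{2\}$ with probability at least $1/2$. When both occur, $Q_{t,2}=0$ and $Q_{t,1}\ge f$. If also $x_t\in B$, GLFC plays arm 1 under either estimate and loses at least $c\Delta$. This proves (13) in this case.

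*Case $V\Delta\ge2\lambda$.* Take $c=1$. Call a round *calm* if both queues are below $V\Delta$. By (14), a round is not calm with probability at most $2/T^2$. In a calm round with $x_t\in B$, arm 1 is played exactly when $\hat q_{t,1}=q^+$.

Let $\Pr_\pm$ be the law of the observed history when $q_1=q^\pm$. Let $n_+$ be the number of rounds with $\hat q_{t,1}=q^+$. Least squares selects $q^+$ only if

$$Y_t:=\sum_{s<t}y_{s,1}\,g(x_s)(2r_{s,1}-1)\ge0.$$

Under $\Pr_-$, a play of arm 1 multiplies $e^{Y_t}$ by a factor with conditional mean $\cosh g-2g\sinh g\le1-g^2$, where $g=g(x_t)$. Telescoping gives

$$\sum_{t<T}\mathbb E_-\big[\mathbb 1\{\hat q_{t,1}=q^+\}\,y_{t,1}\,g(x_t)^2\big]\le\sum_{t<T}\mathbb E_-\big[e^{Y_t}y_{t,1}\,g(x_t)^2\big]\le1. \tag{15}$$

Restricting (15) to calm rounds with $x_t\in B$ yields

$$\mathbb E_-[n_+]\le\frac1{\Delta^2P(B)}+\frac2T=o(T).$$

In calm rounds with estimate $q^-$, arm 1 is played only on $S$. Together with (15), this gives $\sum_t\mathbb E_-[y_{t,1}g(x_t)^2]\le3$.

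The divergence between Bernoulli laws with means $1/2-g$ and $1/2+g$ is at most $16g^2$. By the chain rule, $\mathrm{KL}(\Pr_-\|\Pr_+)\le48$. The Bretagnolle–Huber inequality [24, Theorem 14.2] now gives

$$\Pr\nolimits_-(n_+>T/2)+\Pr\nolimits_+(n_+\le T/2)\ge\tfrac12e^{-48}.$$

The first term tends to zero. So under $q_1=q^+$, the expected number of calm rounds with the wrong estimate is $\Omega(T)$. Each costs at least $\Delta P(B)$ in expectation, which proves (13).

*2) Gaussian noise.* Let $k$ be the least positive even integer with $(9Lf/k)^k\le T^{-1/2}$. By (3),

$$k=\frac{(1+o(1))\lambda}{2(1+p-b)\log\lambda},\qquad\frac{L^2}k\to0.$$

Let $\nu$ be the law of $z=\frac Lk\sum_{i=1}^k\epsilon_i$, where the $\epsilon_i$ are independent uniform signs. The product $\prod_i\epsilon_i$ is a function of $z$. Take

$$d\mu\propto e^{z^2/2}\,d\nu,\qquad h_1=\frac12\pm\frac c4\prod_i\epsilon_i,\qquad h_2=\frac12.$$

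Formula (2) gives $q_1=1/2\pm cg$, with $g(x)=\frac14\tanh^k(Lx/k)$.

Also $dP/d\gamma=\cosh^k(Lx/k)/C$ for a normalizing constant $C$. Since $1\le\cosh u\le e^{u^2/2}$, we have $1\le C\le(1-L^2/k)^{-1/2}$. Hence $P\ge(1-o(1))\gamma$ as measures.

Choose $S=[-w,w]$ with $P(S)=2f\le1/4$. For large $T$, we have $P([-1,1])>1/4$, and $P$ has Lebesgue density at least $1/9$ on $[-1,1]$. Thus $w\le\min(1,9f)$, and $0\le g\le(9Lf/k)^k\le T^{-1/2}$ on $S$.

Let $B=[\sqrt k,2\sqrt k]$. Then $P(B)\to0$ and $P(B)\ge e^{-O(k)}=T^{-o(1)}$. Since $u/2\le\tanh u\le u$ on $[0,1]$, we may take

$$\Delta=\frac14\Big(\frac L{2\sqrt k}\Big)^k=T^{-\rho+o(1)},\qquad\Delta'=4^k\Delta=T^{o(1)}\Delta.$$

As $\rho\le1/4$, we have $T\Delta^2P(B)\to\infty$. Now (13) proves part (i).

*3) Laplace noise.* Let $\mu$ be uniform on $\{-L,0,L\}$. Take $h_2=1/2$, $h_1(0)=\frac12\pm\frac c4$, and $h_1(L)=h_1(-L)=\frac12\mp\frac c{8\cosh L}$. Then $q_1=1/2\pm cg$, where

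$$g(x)=\frac14\cdot\frac{e^{-|x|}-\big(e^{-|x-L|}+e^{-|x+L|}\big)/(2\cosh L)}{e^{-|x|}+e^{-|x-L|}+e^{-|x+L|}}.$$

This continuous function is positive at $0$ and vanishes for $|x|\ge L$. The latter region has probability at least $1/3$, so it contains a set $S$ with $P(S)=2f$. Let $B$ be a small fixed interval around $0$. Then $\Delta$, $\Delta'$ and $P(B)$ are positive constants, and (13) proves part (ii). □
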